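\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\br}{\hat{\mathbf{r}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bX}{\mathbf{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Reward Collapse and Its Limit Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Cai, Lee and Su proved that a reward model that nearly maximizes a ranking-based objective assigns nearly the same rewards for every prompt. They also proved that the distribution of these rewards converges, as the number $n$ of completions grows, to the solution of a variational problem. We give a short, self-contained proof of both statements from one finite-dimensional inequality. The observation behind it is that a sorted random sample from the limiting distribution is itself a nearly optimal reward vector, so it must collapse too. Taking an expectation then gives convergence and uniqueness together. The same argument yields the Beta limit for power utilities, with no Fourier analysis or positive definiteness. The conclusions are also stronger: the shift in the collapse theorem need not depend on the prompt, and the convergence holds at rate $O(n^{-1/2})$ in Wasserstein distance.
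\end{abstract}

\section{Introduction}

Reward models for large language models are commonly fitted to human rankings of several completions of a prompt \cite{ouyang}. Song, Cai, Lee and Su \cite{song} identified a defect of this procedure, which they named \emph{reward collapse}: near the optimum, the rewards depend on the ranks of the completions and hardly at all on the prompt. Their main results establish this for a fixed number $n$ of completions \cite[Theorem 1]{song} and characterize the common reward distribution as $n\to\infty$ \cite[Theorem 5]{song}. For power utilities the limit is a Beta distribution \cite[Theorem 2]{song}.

Most of the work in \cite{song} concerns the limit, and it has three stages. Uniqueness for the limiting problem is proved by discretizing two hypothetical solutions at their quantiles and showing that the resulting vectors stay apart. Convergence is then obtained by identifying subsequential limits. Finally, a Fourier representation of $|z|^\gamma$ shows that the Beta distribution is optimal.

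The literature on interaction energies offers other ways to carry out these stages. Uniqueness can be derived from strict conditional positive definiteness of the kernel \cite[Chapter 4]{bhs}, or from displacement convexity \cite{mccann}, which on the line is convexity in the quantile function (see \cite{carlen}). Combining the latter with a subsequence argument, as in \cite[Theorem 2.3 and Section 3.2]{cch}, gives the shortest earlier route to the limit theorem that we know. For the Beta distribution, a recent short proof of optimality \cite[Section 3.1]{nicolay} uses a Laplace representation and the positive definiteness of $e^{-u|x-y|}$.

Our main contribution is to replace these stages with one step. We draw $n$ points independently from a candidate limit, sort them, and treat them as rewards. Their expected objective value is known exactly. It is within $O(n)$ of the maximum, which has order $n^2$, so the inequality responsible for reward collapse puts the sample close to the optimal rewards. Every candidate is therefore the limit of one and the same sequence. We need no separate uniqueness argument, no quantile functions, no subsequential limits, and no convexity on a space of measures.

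The inequality itself is Lemma 4.2 of \cite{song}. We reprove it in a few lines by strong concavity, which is also the mechanism there. At finite $n$ the gain is thus a shorter argument and a stronger conclusion, while the change of method concerns the limit. The only outside fact we use beyond calculus and elementary probability is the weak compactness of the probability measures on $[0,1]$.

\section{Reward Collapse at Finite $n$}

\subsection{Reward modeling}

Fix $n\ge2$. Each entry $(x,y_1,\dots,y_n)$ of a finite dataset $\mathcal D$ lists a prompt and its completions, best first. A reward model $R$ with values in $[0,1]$ is trained to maximize
\[
\sum_{(x,y_1,\dots,y_n)\in\mathcal D} S\bigl(R(x,y_1),\dots,R(x,y_n)\bigr),
\qquad\text{where}\quad S(\bu)=\sum_{i<j}U(u_i-u_j).
\]
Throughout, the utility $U$ is real-valued, increasing, and strongly concave with parameter $\kappa>0$, meaning that $U(z)+\kappa z^2/2$ is concave. It cannot be constant on an interval, so it is strictly increasing.

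Both domains used in \cite{song} are allowed. If $U$ is given on $[-1,1]$, then $S$ is defined on $[0,1]^n$, and $U$ is automatically continuous on $[0,1]$. If $U$ is given only on $[0,1]$, then $S$ is defined on the ordered vectors in $[0,1]^n$, and we take $U$ to be continuous, as the proof in \cite{song} does.\footnote{Only a jump at $0$ is excluded, and with such a jump optimal rewards need not exist. For $n=4$ and $U(z)=4z-z^2$ the unique optimum is $(1,1,0,0)$, so the supremum for $U(z)+\mathbf 1\{z>0\}$ is not attained.} In either case the domain of $S$ is convex, and
\begin{equation}\label{eq:problem}
M_n=\max_{1\ge r_1\ge\dots\ge r_n\ge0}S(\mathbf r)
\end{equation}
is attained at some $\br=(\hat r_1,\dots,\hat r_n)$.

\subsection{Reward collapse}

The first theorem says that a nearly optimal model reproduces $\br$ for every prompt.

\begin{theorem}[Reward collapse]\label{thm:collapse}
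The vector $\br$ is the unique maximizer of $S$. Suppose that, for some $\epsilon>0$,
\[
\sum_{(x,y_1,\dots,y_n)\in\mathcal D} S\bigl(R(x,y_1),\dots,R(x,y_n)\bigr)\ge|\mathcal D|M_n-\frac{\kappa n\epsilon^2}{2}.
\]
Then there is a constant $c$ such that
\[
\max_i|R(x,y_i)-\hat r_i-c|\le\epsilon\qquad\text{for all }(x,y_1,\dots,y_n)\in\mathcal D .
\]
\end{theorem}

This contains \cite[Theorem 1]{song}, where the shift $c$ may depend on $x$.

\section{Asymptotics}

The \emph{reward distribution} is $P_n=\frac1n\sum_i\delta_{\hat r_i}$. Write $W_2^2(\mu,\nu)$ for the infimum of $\E(X-Y)^2$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. Convergence in $W_2$ implies convergence in distribution. We state the explicit limit first.

\begin{theorem}\label{thm:beta}
Let $U(z)=z^\gamma$ on $[0,1]$, where $0<\gamma<1$. Then $P_n$ converges in distribution to $\beta=\mathrm{Beta}\bigl(\frac{1-\gamma}2,\frac{1-\gamma}2\bigr)$, and
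\[
W_2^2(P_n,\beta)\le\frac1n\left(\frac{2}{\gamma(1-\gamma)}+\frac14\right).
\]
\end{theorem}

For a general utility, the limit is described by the functional
\[
I(\nu)=\iint U(|x-y|)\,\nu(dx)\,\nu(dy).
\]

\begin{theorem}\label{thm:limit}
There is exactly one probability measure $\mu^*$ on $[0,1]$ such that
\begin{enumerate}
\item[(a)] $\mu^*$ maximizes $I$ among all probability measures on $[0,1]$, and
\item[(b)] $\mu^*$ is symmetric, that is, invariant under $x\mapsto1-x$.
\end{enumerate}
The reward distribution $P_n$ converges in distribution to $\mu^*$, and
\[
W_2^2(P_n,\mu^*)\le\frac1n\left(\frac{U(1)-U(0)}{\kappa}+\frac14\right).
\]
\end{theorem}

Apart from the rates, these are Theorems 2 and 5 of \cite{song}. The appearance of $\beta$ in the extremal problem for a segment goes back to P\'olya and Szeg\H{o} \cite{polya}. Popescu \cite{popescu} used a convexity bound on $W_2$ in terms of excess energy to prove convergence to the semicircle law, an argument close in spirit to ours. For singular kernels on the line, Kimura and van Meurs \cite{kimura} obtained rates in negative Sobolev norms.

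\section{Proofs}

We prove Theorem \ref{thm:collapse}, then Theorem \ref{thm:limit}, then Theorem \ref{thm:beta}. Adding a constant to $U$ affects none of the statements, so we assume $U(0)=0$. Let $\bu^\downarrow$ be the decreasing rearrangement of $\bu\in[0,1]^n$. Then
\begin{equation}\label{eq:sort}
\sum_{i<j}U(|u_i-u_j|)=S(\bu^\downarrow)\le M_n .
\end{equation}
Since $U$ is increasing, the left side is at least $S(\bu)$ whenever $S(\bu)$ is defined. Thus $M_n$ is the maximum of $S$ on its whole domain.

\subsection{Proof of Theorem \ref{thm:collapse}}

The following lemma corresponds to \cite[Lemmas 4.1 and 4.2]{song}. The deduction of symmetry from uniqueness also appears in \cite[Theorem 3.3]{cch}.

\begin{lemma}\label{lem:gap}
For $\bu$ in the domain of $S$, let $\bd=\bu-\br$ and $\bar d=\frac1n\sum_id_i$. Then
\begin{equation}\label{eq:gap}
\sum_i(d_i-\bar d)^2\le\frac{2}{\kappa n}\bigl(M_n-S(\bu)\bigr).
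\end{equation}
Moreover, $\br$ is the only maximizer of $S$, it has $\hat r_1=1$ and $\hat r_n=0$, and $P_n$ is symmetric.
\end{lemma}

\begin{proof}
For $0<t<1$, strong concavity applied to each pair $i<j$ gives
\[
M_n\ge S(\br+t\bd)\ge(1-t)M_n+tS(\bu)+\frac\kappa2\,t(1-t)\sum_{i<j}(d_i-d_j)^2 .
\]
The last sum equals $n\sum_i(d_i-\bar d)^2$. Subtract $M_n$, divide by $t$, and let $t\to0$ to get \eqref{eq:gap}.

Any maximizer therefore differs from $\br$ by a constant vector. Both have first coordinate $1$, because raising that coordinate increases $S$, so they are equal. In particular, the maximizer $(1-\hat r_n,\dots,1-\hat r_1)$ equals $\br$, which gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
For each entry of $\mathcal D$, put $d_i=R(x,y_i)-\hat r_i$. Summing \eqref{eq:gap} over the entries gives
\[
\sum_{\mathcal D}\sum_i(d_i-\bar d)^2\le\epsilon^2 .
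\]
Hence $|d_i-\bar d|\le\epsilon$, which is the conclusion with a separate shift for each entry.

To get a common shift, consider the intervals $[\min_id_i,\max_id_i]$, one for each entry. The length $\ell$ of such an interval satisfies $\ell^2\le2\sum_i(d_i-\bar d)^2$, so $\sum_{\mathcal D}\ell^2\le2\epsilon^2$. All of them contain $0$, since $d_1\le0\le d_n$. Their union is thus an interval covered by at most two of them, and by Cauchy--Schwarz its length is at most $2\epsilon$. Take $c$ to be its midpoint.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

Averaging over an independent sample is the classical way to compare a discrete energy with a continuous one (see \cite[Chapter 4]{bhs}). Averaging \eqref{eq:gap} compares the distributions as well.

\begin{lemma}\label{lem:sample}
Every probability measure $\nu$ on $[0,1]$ satisfies $\binom n2I(\nu)\le M_n$. If $\nu$ is symmetric, then
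\begin{equation}\label{eq:sample}
W_2^2(P_n,\nu)\le\frac{2}{\kappa n^2}\left(M_n-\binom n2I(\nu)\right)+\frac1{4n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bX=(X_1,\dots,X_n)$ consist of $n$ independent draws from $\nu$, sorted in decreasing order. By \eqref{eq:sort}, $\binom n2I(\nu)=\E S(\bX)\le M_n$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $\bX$. Then $\hat r_J\sim P_n$. Also $X_J\sim\nu$, since $X_J$ is a uniformly chosen member of the sample. With $\bd=\bX-\br$, this coupling gives
\[
W_2^2(P_n,\nu)\le\E d_J^2=\frac1n\E\sum_i(d_i-\bar d)^2+\E\bar d^{\,2}.
\]
Bound the first term by \eqref{eq:gap}. For the second, $\nu$ and $P_n$ both have mean $\frac12$, so $\bar d$ is the centered sample mean and $\E\bar d^{\,2}=\operatorname{Var}(\nu)/n\le1/(4n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
The symmetric probability measures on $[0,1]$ form a weakly compact set, and $I$ is weakly continuous because $U$ is continuous. Let $\mu^*$ be \emph{any} maximizer of $I$ on this set. The set contains $P_n$, so
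\begin{equation}\label{eq:upper}
M_n=\frac{n^2}2I(P_n)\le\frac{n^2}2I(\mu^*).
\end{equation}
Substituting this in \eqref{eq:sample} yields
\[
W_2^2(P_n,\mu^*)\le\frac{I(\mu^*)}{\kappa n}+\frac1{4n}.
\]
As $I(\mu^*)\le U(1)$, this proves the convergence and the rate.

For an arbitrary $\nu$, Lemma \ref{lem:sample} and \eqref{eq:upper} give $I(\nu)\le\frac n{n-1}I(\mu^*)$ for all $n$, so $\mu^*$ satisfies (a). Any measure satisfying (a) and (b) could have been chosen as $\mu^*$, so it is also the limit of $P_n$. This proves uniqueness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:beta}}

By Lemma \ref{lem:sample}, it suffices to bound $M_n$ in terms of $I(\beta)$. We use one classical property of $\beta$. The first substitution below is the one in \cite{song}, and the second replaces the computation of level sets there.

\begin{lemma}\label{lem:flat}
The value $K=\int|x-c|^\gamma\,\beta(dx)$ is the same for all $c\in[0,1]$.
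\end{lemma}

\begin{proof}
By continuity we may take $c=(1+b)/2$ with $|b|<1$. Setting $x=(1+\cos\theta)/2$ gives
\[
\int_0^1|x-c|^\gamma\bigl(x(1-x)\bigr)^{-\frac{1+\gamma}2}dx=\int_0^\pi\left|\frac{\cos\theta-b}{\sin\theta}\right|^\gamma d\theta .
\]
Now set $\theta=\varphi-\arcsin(b\sin\varphi)$, an increasing bijection of $[0,\pi]$. Expanding $\sin(\varphi-\theta)=b\sin\varphi$ shows that $(\cos\theta-b)/\sin\theta=\cot\varphi$. The integral becomes
\[
\int_0^\pi|\cot\varphi|^\gamma\left(1-\frac{b\cos\varphi}{\sqrt{1-b^2\sin^2\varphi}}\right)d\varphi=\int_0^\pi|\cot\varphi|^\gamma\,d\varphi<\infty,
\]
because the fraction is bounded and odd about $\pi/2$. The result does not involve $b$.
\end{proof}

The bound on $M_n$ uses elementary forms of two standard devices of potential theory. One is the minimum principle off the support of a measure (compare \cite[Section 3.3.4]{pronzato}). The other is moving a single point of an extremal configuration, as in the theory of Fekete points \cite{saff}.

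\begin{proof}[Proof of Theorem \ref{thm:beta}]
Let $V(c)=\sum_j|c-\hat r_j|^\gamma$. This function is concave on each interval $[\hat r_{i+1},\hat r_i]$, and these intervals cover $[0,1]$. Its minimum on $[0,1]$ is therefore attained at some $\hat r_m$, and Lemma \ref{lem:flat} gives
\[
V(\hat r_m)\le\int V\,d\beta=nK .
\]
By \eqref{eq:sort}, moving $\hat r_m$ to any $c\in[0,1]$ cannot increase the sum over pairs. That is,
\[
V(c)-|c-\hat r_m|^\gamma\le V(\hat r_m).
\]
Summing over $c=\hat r_1,\dots,\hat r_n$ gives $2M_n-V(\hat r_m)\le nV(\hat r_m)$, and hence
\[
M_n\le\frac{n(n+1)}2K=\binom n2K+nK .
\]
Finally, $\beta$ is symmetric, $I(\beta)=K\le1$, and $z^\gamma$ is strongly concave on $[0,1]$ with $\kappa=\gamma(1-\gamma)$. The theorem follows from \eqref{eq:sample} with $\nu=\beta$.
\end{proof}

\section{Discussion}

Reward collapse and its limit law are two uses of inequality \eqref{eq:gap}. Summed over a dataset, it shows that the rewards barely depend on the prompt. Averaged over a sorted sample, it identifies their distribution for large $n$. Compactness of the space of measures serves only to supply a candidate limit, and it is not needed when the candidate is explicit, as in Theorem \ref{thm:beta}.

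The argument relies on a bounded, strongly concave utility, as do the three results it reproves. We have not revisited the two other theorems of \cite{song}, which concern singular utilities (quoted there from potential theory) and atoms at the endpoints. We also do not claim that the rate $n^{-1/2}$ is optimal. A random sample already fluctuates on that scale, so a faster rate would require a different comparison vector.

\begin{thebibliography}{99}

\bibitem{bhs}
S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff.
\emph{Discrete Energy on Rectifiable Sets}. Springer, 2019.

\bibitem{carlen}
E.~A. Carlen, M.~C. Carvalho, R.~Esposito, J.~L. Lebowitz, and R.~Marra.
Displacement convexity and minimal fronts at phase boundaries. arXiv:0706.0133, 2007.

\bibitem{cch}
J.~A. Carrillo, M.~Chipot, and Y.~Huang.
On global minimizers of repulsive-attractive power-law interaction energies. arXiv:1403.7420, 2014.

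\bibitem{kimura}
M.~Kimura and P.~van Meurs.
Quantitative estimate of the continuum approximations of interacting particle systems in one dimension. arXiv:2002.11876, 2020.

\bibitem{mccann}
R.~J. McCann.
A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{nicolay}
S.~Nicolay.
Linear extensions of random interval orders. arXiv:2612.26078, 2026.

\bibitem{ouyang}
L.~Ouyang et al.
Training language models to follow instructions with human feedback. \emph{Advances in Neural Information Processing Systems}, 35, 2022.

\bibitem{polya}
G.~P\'olya and G.~Szeg\H{o}.
\"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. \emph{J. Reine Angew. Math.}, 165:4--49, 1931.

\bibitem{popescu}
I.~Popescu.
Talagrand inequality for the semicircular law and energy of the eigenvalues of beta ensembles. arXiv:math/0610826, 2006.

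\bibitem{pronzato}
L.~Pronzato and A.~Zhigljavsky.
Bayesian quadrature and energy minimization for space-filling design. arXiv:1808.10722, 2018.

\bibitem{saff}
E.~B. Saff.
Logarithmic potential theory with applications to approximation theory. arXiv:1010.3760, 2010.

\bibitem{song}
Z.~Song, T.~Cai, J.~D. Lee, and W.~J. Su.
Reward collapse in aligning large language models. arXiv:2305.17608, 2023.

\end{thebibliography}

\end{document}
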